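# How Heavy Can Censoring Be? Threshold and Exact Minimax Risk for a Gaussian Spectral Density under Normal Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-mean Gaussian time series with geometrically decaying auto-covariances and a positive spectral density is right censored by independent normal variables, or at a fixed limit. The censoring is so heavy that only a fraction $n^{-\beta+o(1)}$ of the $n$ observations is uncensored, where $0<\beta<1$. Let $\rho_j$ be the auto-correlations of the difference between the series and the censoring variables. Those above $2\beta-1$ can be estimated, while values that stay a fixed distance below this level cannot be told apart. Consequently, the spectral density can be estimated consistently, uniformly over a neighborhood, if and only if $\beta<(1+\inf_j\rho_j)/2$. Below this threshold the local minimax mean integrated squared error (MISE) is found with its exact constant. It is attained by an estimator that counts uncensored pairs and knows neither the smoothness nor the censoring parameters.

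**Key Words:** Spectral Density; Right Censoring; Heavy Censoring; Minimax; Phase Transition; Tail Dependence

## 1. Introduction

The spectral density of a zero-mean stationary time series $X_t$ with auto-covariances $\gamma_j:=\mathbb E[X_tX_{t+j}]$ is

$$g(\lambda):=(2\pi)^{-1}\gamma_0+\pi^{-1}\sum_{j=1}^\infty\gamma_j\cos(\lambda j),\qquad |\lambda|\le\pi. \tag{1}$$

Efficient data-driven estimation of $g$ was studied by Efromovich (1998) for complete data and by Efromovich (2014) for missing data. For censored series, Zeger and Brookmeyer (1986) fitted autoregressions, and Park et al. (2009) estimated auto-covariances by Gaussian imputation. Wu and Efromovich (2020) used inverse probability weights and stated an upper bound of order $\ln(n)/n$ for the MISE. All of these keep the censoring mechanism fixed as $n$ grows. Similarly, Daskalakis et al. (2018) learn a truncated normal law when the visible region has probability bounded below.

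Several tools used here come from other settings. Recovering a normal correlation from threshold indicators goes back to Pearson (1900), and Kedem (1980) applied it to time series. The number $(1+\rho)/2$ is the coefficient of tail dependence of a normal pair (Ledford and Tawn, 1996). Joint exceedances at given lags were studied by Ledford and Tawn (2003) and by Davis and Mikosch (2009), with the extremal dependence itself as the target.

Wu and Efromovich (2020) produce light, medium and heavy censoring by moving the mean of a normal censoring variable downward. This suggests asking how far the mean can be moved before no method recovers $g$, and what the best risk is on the way. I have not found this question in the literature.

If a fraction $p$ of the data is retained completely at random, each lag has about $np^2$ complete pairs, so one expects the threshold $p=n^{-1/2}$. For the model studied here, this threshold is correct exactly when no auto-covariance is negative. Otherwise, the most negative auto-covariance determines both the threshold and the risk, and smoothness has no effect on either. The main step is a sharp bound on the Fisher information of the whole censored sample, which shows that counting uncensored pairs loses nothing asymptotically.

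Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Methodology

We observe $V_t:=\min(X_t,C_t)$ and $\Delta_t:=I(X_t\le C_t)$ for $t=1,\dots,n$. The series $X_t$ is Gaussian. The $C_t$ are i.i.d. $N(-u_n,\tau^2)$ and independent of the series, and $u_n$ and $\tau\ge0$ are unknown. The case $\tau=0$ is a fixed detection limit.

Put $Y_t:=X_t-C_t-u_n$, so that $\Delta_t=I(Y_t\le-u_n)$. With $\Phi$ and $\phi$ the standard normal distribution function and density, define

$$s^2:=\gamma_0+\tau^2,\qquad \rho_j:=\gamma_j/s^2\ \ (j\ge1),\qquad z:=u_n/s,\qquad p:=\Phi(-z).$$

Then $Y_t$ has variance $s^2$ and auto-correlations $\rho_j$, and $p$ is the uncensored fraction. Let $q(\rho,z)$ be the probability that two standard normal variables with correlation $\rho$ both exceed $z$. A pair at lag $j$ is uncensored with probability $q_j:=q(\rho_j,z)$.

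The formulas of Clark (1961) give

$$\mathbb EV_t=-s\{z(1-p)+\phi(z)\},\qquad \mathbb EV_t^2=s^2\{(1+z^2)(1-p)+z\phi(z)\}-(1-2p)\gamma_0. \tag{2}$$

The best attainable variance at lag $j$ will turn out to be $v_j:=v(\rho_j)$, where

$$v(\rho):=\frac{2\pi s^4(1+\rho)^2\sqrt{1-\rho^2}}{nz^2}\exp\Big\{\frac{z^2}{1+\rho}\Big\},\qquad w:=v(0)\sim\frac{s^4}{np^2z^4}. \tag{3}$$

### 2.1 E-estimation from uncensored pairs

Set $J_-:=\lceil\sqrt{\ln n}\,\rceil$ and $D:=\lceil\ln^2n\rceil$. The estimator has three steps.

1. Let $\hat p:=n^{-1}\sum_t\Delta_t$ and $\hat z:=-\Phi^{-1}(\hat p)$. If $\hat p\notin(0,1/2)$, return zero. Solve (2) for $\hat s$ and $\hat\gamma_0$, using $\hat p$, $\hat z$ and the sample moments of $V_t$. Let $\hat w$ be $v(0)$ evaluated at $(\hat s,\hat z)$.

2. For $1\le j\le D$, let $\hat q_j:=(n-j)^{-1}\sum_{t\le n-j}\Delta_t\Delta_{t+j}$. Let $\hat\rho_j\in[-1,1]$ solve $q(\hat\rho_j,\hat z)=\min(\hat q_j,\hat p)$, and put $\hat\gamma_j:=\hat s^2\hat\rho_j$. Truncate $\hat\gamma_0,\dots,\hat\gamma_D$ to $[-n,n]$.

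3. Following the cutoff rule of Efromovich (2018), set
$$\hat J:=\operatorname*{argmin}_{J_-\le k\le D}\sum_{j=1}^k(2\hat w-\hat\gamma_j^2),\qquad \hat g(\lambda):=(2\pi)^{-1}\hat\gamma_0+\pi^{-1}\sum_{j=1}^{\hat J}\hat\gamma_j\cos(\lambda j). \tag{4}$$

Taking the positive part of $\hat g$ can only reduce $MISE(\hat g,g):=\mathbb E\int_{-\pi}^\pi(\hat g-g)^2d\lambda$.

## 3. Asymptotic Bounds

**Assumption 1.** *The series $X_t$ is zero-mean, stationary and Gaussian, and $g$ belongs to*
$$\mathcal A(Q,r):=\{g:\ |\gamma_j|\le Qe^{-rj}\text{ for all }j\ge0,\ \ 2\pi g\ge1/Q\}.$$

**Assumption 2.** *The $C_t$ are as in Section 2, $\tau$ is fixed, $u_n>0$, and $u_n^2/\ln n\to B\in(0,\infty)$.*

Every causal and invertible Gaussian ARMA series satisfies Assumption 1 for some $Q$ and $r$. Define

$$\beta:=B/(2s^2),\qquad \rho_*:=\inf_{j\ge1}\rho_j\le0,$$

so that $p=n^{-\beta+o(1)}$. The first result says that censoring the series also censors its correlogram, at the level $2\beta-1$.

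**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\beta<1$, then $\hat\gamma_0\to\gamma_0$, $\hat s\to s$ and, for every $j\ge1$,*
$$\max(\hat\rho_j,2\beta-1)\to\max(\rho_j,2\beta-1),$$
*all in probability.*

*(ii) Let $g,g'\in\mathcal A(Q,r)$ have the same $\gamma_0$. Suppose that for some $\epsilon>0$, at every lag either $\rho_j=\rho_j'$ or $\max(\rho_j,\rho'_j)\le2\beta-1-\epsilon$. Then the total variation distance between the two laws of the sample tends to zero, even if all $C_t$ are observed.*

Now put

$$J:=\Big\lceil\frac{\ln(1/w)}{2r}\Big\rceil,\qquad R_n(g):=\pi^{-1}\sum_{j=1}^{J}v_j.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon>0$,*
$$MISE(\hat g,g)\le R_n(g)(1+o_n(1))$$
*uniformly over all $g\in\mathcal A(Q,r)$ with $2\beta\le1+\rho_*-\epsilon$.*

Call $g^0$ *interior* if it belongs to $\mathcal A(Q',r)$ for some $Q'<Q$. Let $\mathcal U(\delta)$ be the set of $g\in\mathcal A(Q,r)$ with $\sup_{j\ge0}|\gamma_j-\gamma_j^0|\le\delta$.

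**Theorem 3.** *Let Assumptions 1 and 2 hold, let $g^0$ be interior, and evaluate $\beta,\rho_*,s,z,p$ at $g^0$.*

*(i) There exist $\delta>0$ and an estimator whose MISE tends to zero uniformly on $\mathcal U(\delta)$ if and only if*
$$\beta<\frac{1+\rho_*}{2}. \tag{5}$$

*(ii) Under (5),*
$$\inf_{\tilde g}\ \sup_{g\in\mathcal U(\ln^{-2}n)}MISE(\tilde g,g)=R_n(g^0)(1+o_n(1)),$$
*and $\hat g$ attains this risk. The infimum may include estimators that know $g^0,Q,r,u_n,\tau$ and all $C_t$.*

*(iii) Under (5), if no auto-covariance of $g^0$ is negative, then*
$$R_n(g^0)\sim\frac{(1-2\beta)s^4}{8\pi r\beta^2}\cdot\frac1{np^2\ln n}. \tag{6}$$
*If $\rho_*<0$ and this value is taken at exactly $m$ lags, then*
$$R_n(g^0)\sim\frac m\pi\,v(\rho_*)=n^{-1+2\beta/(1+\rho_*)+o(1)}. \tag{7}$$

The neighborhood in (ii) has to shrink, because moving $\rho_*$ by a fixed amount changes the exponent in (7). The logarithm in (6) is in the denominator because each uncensored pair carries information of order $z^4\asymp\ln^2n$.

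## 4. Examples

Consider the ARMA(1,1) models of Wu and Efromovich (2020), with MA coefficient $0.4$ and AR coefficient $0.3$, $0.5$ or $0.7$, scaled so that $\gamma_0=1$. All auto-covariances are positive, so the threshold for $\beta$ is $1/2$.

Changing the signs of both coefficients replaces $g(\lambda)$ by $g(\pi-\lambda)$. With complete data the two problems are equivalent, since one can multiply $X_t$ by $(-1)^t$. Under heavy censoring they differ sharply. Table 1 evaluates (5) and involves no simulation.

| | AR = 0.3 | AR = 0.5 | AR = 0.7 |
|---|---|---|---|
| Original model, any $\tau$ | 0.500 | 0.500 | 0.500 |
| Signs changed, $\tau=1$ | 0.360 | 0.327 | 0.295 |
| Signs changed, $\tau=0$ | 0.220 | 0.154 | 0.091 |

Table 1: The threshold $(1+\rho_*)/2$.

Next consider inverse probability weighting with $\tau>0$ and $G(x):=\mathbb P(C_t\ge x)$. The constant $d^*$ in the bound of Wu and Efromovich (2020) is at least $\{\mathbb E[X_t^2/G(X_t)]\}^2$. For $x\ge-u_n$ we have $G(x)\le\exp\{-(x+u_n)^2/(2\tau^2)\}$. Hence $d^*$ is infinite when $\tau^2\le\gamma_0$, and otherwise it is at least $n^{B/(\tau^2-\gamma_0)+o(1)}$.

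In comparison, $nR_n=n^{B/\{s^2(1+\rho_*)\}+o(1)}$, and $s^2(1+\rho_*)>\tau^2$. Their bound, evaluated in the present regime, therefore exceeds the minimax risk by a power of $n$. Non-Gaussian series and other censoring laws are not treated here.

## 5. Proofs

The positive constants $K$ and $c$ may change from line to line. They depend only on $Q,r,\tau,B,\epsilon$ and the orders of the moments involved. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

All covariance matrices of $X$ and $Y$ have eigenvalues in $[1/Q,K]$. In particular $|\rho_j|\le1-c$. Also $z^2\sim2\beta\ln n$.

### 5.1 Uncensored pairs

Let $\varphi:=(2\pi)^{-1}(1-\rho^2)^{-1/2}e^{-z^2/(1+\rho)}$. For $|\rho|\le1-c$, the standard bivariate normal density at $(z+y_1/z,\ z+y_2/z)$ equals

$$\varphi\exp\Big\{-\frac{y_1+y_2}{1+\rho}-\frac{A(y)}{z^2}\Big\},\qquad 0\le A(y)\le K|y|^2. \tag{8}$$

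Integrate (8), and use the identity $\partial_\rho q=\varphi$ of Plackett (1954). Uniformly in such $\rho$,

$$q=\frac{(1+\rho)^2\varphi}{z^2}\{1+O(z^{-2})\},\qquad \partial_\rho\ln q=\frac{z^2\{1+O(z^{-2})\}}{(1+\rho)^2},\qquad|\partial_z\ln q|\le Kz. \tag{9}$$

With $\nu_j:=z/\{s(1+\rho_j)\}$, it follows that

$$1/v_j=nq_j\nu_j^4\{1+O(z^{-2})\},\qquad nq_j=n^{1-2\beta/(1+\rho_j)+o(1)},\qquad n^{-K}\le q_j\le pn^{-c}. \tag{10}$$

**Lemma 1.** *Two different pairs of time points, at lags $j$ and $k$, are both uncensored with probability at most $n^{-c}\sqrt{q_jq_k}$. The pairs may share a point.*

*Proof.* Let $U$ and $U'$ be the standardized sums of $-Y_t$ over the two pairs. Some index belongs to only one pair, so the eigenvalue bounds give $\mathbb V(U-U')\ge c$. Thus the correlation of $U$ and $U'$ is at most $1-c_0$ for a constant $c_0\in(0,1)$.

The event implies $U\ge x$ and $U'\ge x'$, where $x^2=2z^2/(1+\rho_j)$ and $x'^2=2z^2/(1+\rho_k)$. Hence it implies $xU+x'U'\ge x^2+x'^2$. The left side has variance at most $(2-c_0)(x^2+x'^2)$, so the probability is at most
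$$\exp\{-(x^2+x'^2)/(4-2c_0)\}.$$
By (9), $\sqrt{q_jq_k}\ge cz^{-2}\exp\{-(x^2+x'^2)/4\}$. ∎

### 5.2 Errors of the estimated auto-covariances

Setting $\gamma_j=0$ for $j>D$ changes the law of the sample by at most $K\sqrt n\,e^{-rD}$ in total variation. The loss of $\hat g$ is bounded by a power of $n$. So in studying $\hat g$ we may and do assume that $X_t$ is $D$-dependent.

Put $e_j:=\hat\gamma_j-\gamma_j$ and
$$\xi_j:=(nq_j)^{-1/2}\sum_{t\le n-j}(\Delta_t\Delta_{t+j}-q_j).$$

**Lemma 2.** *Let $\beta\le1-\epsilon$. For each fixed $\delta>0$, with overwhelming probability,*
$$|\hat z-z|+|\hat s-s|+|e_0|\le n^\delta(np)^{-1/2}. \tag{11}$$
*Now consider the lags $1\le j\le D$ with $\rho_j\ge2\beta-1+\epsilon$. Mixed moments of the $\xi_j$ of any fixed order differ by $O(n^{-c})$ from those of independent standard normal variables. With overwhelming probability, all these lags satisfy*
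$$|e_j-\sqrt{v_j}\,\xi_j|\le K\sqrt{v_j}\,(1+|\xi_j|)/\ln n. \tag{12}$$

*Proof.* We use the cumulant method of Janson (1988). A joint cumulant vanishes if its arguments split into two independent groups. Therefore an order-$m$ cumulant of any of the sums in Section 2.1 has at most $KnD^{m-1}$ nonzero terms.

For $\sum\Delta_t$, each term is $O(p)$. For $\sum V_t$ and $\sum V_t^2$, each term is $O(z^{2m})$. So $\hat p/p-1$ has $L^m$ norm $O(\sqrt{D/(np)})$, and the errors of the two sample moments have $L^m$ norm $O(z^2\sqrt{D/n})$. Near the true values, the solution of (2) has derivatives bounded by a power of $z$ with respect to $\ln p$ and the two moments. Markov's inequality with large $m$ gives (11).

For the stated lags, $nq_j\ge n^c$ by (10). In the covariance of two pair counts, identical pairs contribute $(n-j)q_j(1-q_j)$, and they occur only if $j=k$. By Lemma 1, the other terms total at most $KnD(n^{-c}\sqrt{q_jq_k}+q_jq_k)$. Hence $\mathrm{Cov}(\xi_j,\xi_k)=I(j=k)+O(n^{-c})$.

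For $m\ge3$, each term of a joint cumulant of the counts at lags $j_1,\dots,j_m$ is at most $K\min_iq_{j_i}$ in absolute value. The corresponding cumulant of the $\xi$'s is thus at most
$$KD^{m-1}\,\frac{n\min_iq_{j_i}}{\prod_i\sqrt{nq_{j_i}}}=O(n^{-c}).$$
This proves the claim about moments. It also gives $\max_j|\xi_j|\le n^\delta$ with overwhelming probability.

On that event, with $\delta$ small,
$$\ln(\hat q_j/q_j)=\xi_j(nq_j)^{-1/2}\{1+O(n^{-c})\}.$$
The function $q$ is increasing in $\rho$. So (9), (11) and the mean value theorem give first $\hat\rho_j-\rho_j=O(n^{-c})$, and then
$$\hat\rho_j-\rho_j=\frac{(1+\rho_j)^2\,\xi_j}{z^2\sqrt{nq_j}}\{1+O(z^{-2})\}+O(|\hat z-z|).$$
By (10), the bound in (11) is at most $n^{-c}\sqrt{v_j}$ when $\delta$ is small. Multiplying by $s^2$, and using (11) to replace $\hat s$ by $s$, yields (12). ∎

### 5.3 Information in the censored sample

Let $T_j$ be the score for $\gamma_j$ when the sample and $C=(C_1,\dots,C_n)$ are observed.

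**Lemma 3.** *Uniformly over $\mathcal A(Q,r)$,*
$$\mathbb E|T_j|\le Knz^2q_j\quad(1\le j<n),\qquad \mathbb ET_j^2\le\frac{1+o(1)}{v_j}\quad(1\le j\le D).$$

*Proof.* Let $\psi$ and $\Sigma$ be the density and covariance matrix of $X=(X_1,\dots,X_n)$. Put $\Omega:=\Sigma^{-1}$ and $W:=\Omega X$. Then
$$\frac{\partial\psi}{\partial\gamma_j}=\sum_{t\le n-j}\partial_t\partial_{t+j}\psi,\qquad H_{ab}:=\frac{\partial_a\partial_b\psi}{\psi}=W_aW_b-\Omega_{ab}.$$

The idea is to reveal, separately for each term, all coordinates outside its own pair. For $(a,b)=(t,t+j)$ define
$$S_t:=\mathbb E\big[H_{ab}\,\big|\,C,\ V_a,\ V_b,\ (X_i)_{i\ne a,b}\big].$$
By the tower property, $T_j$ is the conditional expectation of $\sum_tS_t$ given the observations. It therefore suffices to bound the first two absolute moments of $\sum_tS_t$. Integrating $\partial_a\partial_b\psi$ over $x_a$ and $x_b$ also gives
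$$\mathbb E\big[S_t\,\big|\,C,\ (X_i)_{i\ne a,b}\big]=0. \tag{13}$$

*Step 1: a formula for $S_t$.* Let $W^\circ$ be $(W_a,W_b)$ computed with $V_a,V_b$ in place of $X_a,X_b$. Let $\Omega_{[ab]}$ be the corresponding $2\times2$ submatrix of $\Omega$. For $x=(x_a,x_b)$ set
$$I_a(x):=\int_0^\infty e^{-x_ay-\Omega_{aa}y^2/2}\,dy,\qquad I_{ab}(x):=\int_{[0,\infty)^2}e^{-x\cdot y-y^\top\Omega_{[ab]}y/2}\,dy.$$
Integrating $\partial_a\partial_b\psi$ over the censored coordinates leaves only boundary terms:
$$S_t=\begin{cases}H_{ab},&\text{neither is censored},\\ W_b^\circ/I_a(W^\circ),&\text{only }a\text{ is censored},\\ 1/I_{ab}(W^\circ),&\text{both are censored}.\end{cases} \tag{14}$$
The case where only $b$ is censored is symmetric.

Each integral $I$ has the following properties.

- We have $1/I(x)\le K(1+|x|)^2$. To see this, integrate over a box of side $(1+|x|)^{-1}$ at the origin.
- The gradient of $1/I$ has polynomial growth. Indeed, it is $1/I$ times the mean of $y$ under the normalized integrand, and this mean is $O(1+|x|)$.
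- If $x_a,x_b\le-\nu_j/2$, then $I(x)\ge e^{cz^2}$. To see this, integrate over a unit box whose corner has all coordinates equal to a small multiple of $\nu_j$.

*Step 2: moments of one term.* Let $\chi$ be the density of $(Y_a,Y_b)$, and write $u=u_n$. Integrating out the censored coordinates in (14) gives, for $m=1,2$,
$$\mathbb E[|S_t|^m;\text{ only }a\text{ censored}]=\int_{-\infty}^{-u}\chi(-u,y)\,\mathbb E\big[|W_b|^mI_a^{1-m}\,\big|\,Y_a=-u,\ Y_b=y\big]\,dy,$$
$$\mathbb E[|S_t|^m;\text{ both censored}]=\chi(-u,-u)\,\mathbb E\big[I_{ab}^{1-m}\,\big|\,Y_a=Y_b=-u\big].$$
Here the integrals $I$ are evaluated at $(W_a,W_b)$.

The cases in (14) thus correspond to the interior, the edges and the corner of the quadrant $\{Y_a\le-u,\ Y_b\le-u\}$. By (8), these carry masses $q_j$, $O(zq_j)$ and $O(z^2q_j)$. Under each normalized measure, $z$ times the distance from the corner has uniformly exponential tails.

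Since $\mathrm{Cov}(W_a,Y_i)=I(i=a)$, the conditional law of $(W_a,W_b)$ given $(Y_a,Y_b)$ is normal with bounded covariance. Its mean is the inverse covariance matrix of $(Y_a,Y_b)$ applied to $(Y_a,Y_b)$, which at the corner is $(-\nu_j,-\nu_j)$. So under each normalized measure:

- $W_a+\nu_j$ and $W_b+\nu_j$ have bounded moments of every order;
- $\max(W_a,W_b)>-\nu_j/2$ has probability at most $e^{-cz^2}$.

Combining these facts with Step 1 and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E|S_t|\le Kz^2q_j,\qquad \mathbb E[S_t^2\Delta_a\Delta_b]=q_j\nu_j^4(1+o(1)),\qquad \mathbb E[S_t^2(1-\Delta_a\Delta_b)]\le q_jn^{-c}. \tag{15}$$
The first bound proves the first claim of the lemma. From now on $j\le D$.

*Step 3: nearby terms.* Let $0<|t-t'|\le2D$. On the event that both pairs are uncensored, $S_tS_{t'}$ is a product of two $H$'s, which have bounded moments of all orders. By Lemma 1, Hölder's inequality and $q_j\ge n^{-K}$, this event contributes at most $q_jn^{-c}$ to $\mathbb E|S_tS_{t'}|$. Its complement contributes at most $q_jn^{-c}$, by (15) and the Cauchy–Schwarz inequality. All nearby terms together give $O(nDq_jn^{-c})=o(1/v_j)$.

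*Step 4: distant terms.* The entries of $\Omega$ decay geometrically, by the argument of Combes and Thomas (1973). Let $\Lambda:=\mathrm{diag}(e^{\kappa t})$. For small $\kappa>0$,
$$\|\Lambda\Sigma\Lambda^{-1}-\Sigma\|\le2\sum_{k\ge1}|\gamma_k|(e^{\kappa k}-1)\le\frac1{2Q}.$$
Hence $\|\Lambda\Omega\Lambda^{-1}\|\le2Q$, and by symmetry $|\Omega_{ik}|\le2Qe^{-\kappa|i-k|}$.

If $|t-t'|>2D$, then $S_{t'}$ depends on $X_t$ and $X_{t+j}$ only through its own $W^\circ$, with coefficients $O(e^{-\kappa D})$. The $L^m$ norms of $W^\circ$ are $O(z)$. By the gradient bound of Step 1, replacing $X_t$ and $X_{t+j}$ by zero changes $S_{t'}$ by $O(z^Ke^{-\kappa D})$ in $L^2$. The modified variable is orthogonal to $S_t$ by (13). All distant terms together give $O(n^2z^Ke^{-\kappa D})=o(1/v_j)$.

Finally, the diagonal terms sum to $(1+o(1))/v_j$ by (15) and (10). ∎

### 5.4 Proof of Theorem 1

(i) The claims about $\hat\gamma_0$ and $\hat s$ follow from (11). If $\rho_j>2\beta-1$, then $v_j\to0$, and (12) gives $\hat\rho_j\to\rho_j$.

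Otherwise, Markov's inequality gives $\hat q_j\le q_j\ln n$ with probability tending to one. By (9) and (11), $\hat\rho_j\le\rho_j+o(1)$ on that event. The maximum therefore tends to $2\beta-1$.

(ii) The segment from $g$ to $g'$ lies in $\mathcal A(Q,r)$. Along it, $nq_j\le n^{-c}$ at every lag that varies, by (10). Differentiating the likelihood along the segment and applying Lemma 3 bounds the total variation distance by
$$Kz^2n^{-c}\sum_j|\gamma_j-\gamma_j'|\to0.\qquad ∎$$

### 5.5 Proof of Theorem 2

Lemma 2 applies to all lags $1\le j\le D$, and the complement of its overwhelming event contributes negligibly. We work on that event, where also $\hat w/w=1+O(n^{-c})$.

Since $n^{-1}\le w\le n^{-c}$, we have $J\asymp\ln n$. Moreover $\sum_{j>J}\gamma_j^2\le Kw$, and $v_j=w\{1+O(1/\ln n)\}$ for $j>J_-$. Hence
$$\pi R_n(g)=\sum_{j\le J_-}v_j+Jw(1+o(1)).$$

By (11), the contribution of $e_0^2$ is $o(w)$. By (12), the lags $1\le j\le J_-$ contribute $(1+o(1))\sum_{j\le J_-}v_j$ to $\pi\,MISE$. By Parseval's identity, it remains to show that
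$$L:=\sum_{J_-<j\le\hat J}e_j^2+\sum_{j>\hat J}\gamma_j^2$$
has expectation at most $Jw(1+o(1))$.

Let $\ell:=(\ln n)^{1/10}$. For an interval of lags $N\subset(J_-,D]$, write $\Gamma_N^2:=\sum_N\gamma_j^2$. Apply Lemma 2, Markov's inequality with a large fixed moment, and a union bound over the at most $D^2$ intervals. Outside an event of probability $O(\ln^{-10}n)$, every $N$ satisfies
$$\Big|\sum_N(\xi_j^2-1)\Big|\le\ell|N|^{1/2},\qquad\Big|\sum_N\gamma_j\xi_j\Big|\le\ell\,\Gamma_N.$$
In particular $|\xi_j|\le K\ell$. Since $|N|^{1/2}\le K\ln n$, (12) then gives
$$\Big|\sum_Ne_j^2-|N|w\Big|\le K\ell^2w|N|^{1/2},\qquad\Big|\sum_N\gamma_je_j\Big|\le K\ell\sqrt w\,\Gamma_N. \tag{16}$$

Suppose $\hat J>J$, and take $N=(J,\hat J]$. By (4), $\sum_N\hat\gamma_j^2\ge2|N|\hat w$, while $\Gamma_N^2\le Kw$. Now (16) forces $|N|\le K\ell^4=o(J)$, and so $L\le Jw(1+o(1))$.

Suppose $\hat J\le J$, and take $N=(\hat J,J]$. By (4), $\sum_N\hat\gamma_j^2\le2|N|\hat w$. Now (16) gives first $\Gamma_N^2=O(Jw)$ and then $\Gamma_N^2\le|N|w+o(Jw)$. Thus
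$$L\le\hat Jw+(J-\hat J)w+o(Jw).$$

On the exceptional event, compare $\hat J$ with $D$ in (4). This gives
$$L\le3\sum_{J_-<j\le D}e_j^2+4D\hat w+Kw.$$
The right side has $L^2$ norm $O(Dw)$ on the event of Lemma 2. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(Dw\ln^{-5}n)=o(w)$. ∎

### 5.6 Proof of Theorem 3

(i) Condition (5) can be written as $B<\gamma_0+\tau^2+\inf_{j\ge1}\gamma_j$. If it holds at $g^0$, it holds with a margin on some $\mathcal U(\delta)$. There $R_n\le n^{-c}$, and Theorem 2 applies.

If (5) fails, decrease $\gamma_0$ slightly. This gives an interior point, arbitrarily close to $g^0$, at which $\rho_j<2\beta-1$ for some $j$. Decreasing that $\gamma_j$ slightly gives a second point. By Theorem 1(ii), these two fixed spectral densities are asymptotically indistinguishable. No estimator is consistent at both.

(ii) On $\mathcal U(\ln^{-2}n)$, the exponent $z^2/(1+\rho_j)=u_n^2/(s^2+\gamma_j)$ varies by $O(1/\ln n)$. So $v_j$ and $R_n$ vary by a factor $1+o(1)$, uniformly in $j$. Theorem 2 gives the upper bound.

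For the lower bound, evaluate $v_j$, $w$ and $J$ at $g^0$. For $1\le j\le J-J_-$, put
$$\gamma_j=\gamma_j^0+h_j\theta_j,\qquad h_j:=\sqrt{v_j}\,\ln n,$$
where the $\theta_j$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Leave the other auto-covariances unchanged.

We check that this prior is supported on $\mathcal U(\ln^{-2}n)$ for large $n$. All $h_j$ are at most $n^{-c}$. This gives $\sum_jh_j\to0$, and also $h_j=o(e^{-rj})$ uniformly for $j\le J_-$. For $J_-<j\le J-J_-$,
$$h_j\le Ke^{-rJ}\ln n=o(e^{-rj})$$
uniformly. Since $g^0$ is interior, the claim follows.

We use the van Trees inequality (Gill and Levit, 1995). It states that, in a smooth one-parameter model with an absolutely continuous prior density vanishing at its endpoints, the Bayes squared error is at least the reciprocal of the average Fisher information plus the information of the prior. Here the prior information for $\gamma_j$ is $\pi^2/h_j^2=o(1/v_j)$.

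Apply the inequality to each $\gamma_j$, conditionally on the others, and use Lemma 3. Every estimator of $\gamma_j$ has Bayes risk at least $v_j(1-o(1))$. By Bessel's inequality, the Bayes MISE is at least
$$(1-o(1))\,\pi^{-1}\sum_{j\le J-J_-}v_j.$$
The omitted lags account for $O(J_-w)=o(R_n)$.

(iii) For large $n$, $v(\rho)$ is decreasing on $|\rho|\le1-c$. If all $\rho_j\ge0$, the first $J_-$ lags contribute $O(J_-w)$, so $R_n\sim Jw/\pi$. Formula (6) follows from (3), $z^2\sim2\beta\ln n$ and $\ln(1/w)\sim(1-2\beta)\ln n$.

If $\rho_*<0$, then, because $\rho_j\to0$, the infimum is attained at finitely many lags and is separated from all other values. Each of the other $O(\ln n)$ terms is at most $n^{-c}v(\rho_*)$. This gives (7). ∎
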